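# EXPERTS FOR STABLE HYPOTHESES: A PROOF BY DETERMINANTS

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1–INTRODUCTION.

2–CHOICE BETWEEN TWO PROBABILITIES. 2.1 Definition of the experts. 2.2 A single inequality.

3–CHOICE BETWEEN TWO STABLE HYPOTHESES. 3.1 Definitions. 3.2 Three determinants. 3.3 The set of experts.

4–MODELS WITH MONOTONE LIKELIHOOD RATIO. 4.1 Votes of the experts. 4.2 Compatible votes.

BIBLIOGRAPHY.

## 1–INTRODUCTION.

A test is unbiased if each of its two answers is at least as likely when it is right as when it is wrong. G. Morel [Mor.1] requires this property to survive conditioning on any event, and calls the rules that qualify *experts*. He then weights the experts and reports the share that favours each hypothesis. One-sided p-values turn out to be such votes.

All of this depends on knowing who the experts are. For the laws $N(\theta,1)$ and one-sided hypotheses, they are the threshold rules. The general answer is Proposition 4.2.2 of [Mor.1]. When all likelihood ratios between the two hypotheses increase with one statistic, their sublevel sets form a chain, and the experts are the rules that fit almost surely into the closure of this chain. The memoir labels no statement a theorem. We take this proposition as its main theorem, since the votes of its chapters 4 to 6 are built on it.

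The difficulty is that supports may move with the parameter. Conditioning on a null event then needs special clauses, and a likelihood ratio may read $0/0$ on an event that other laws of the model charge. The original proof (pp. 47–55) goes through these situations case by case. It also rests on Propositions 2.3.1 and 4.2.1 of the memoir, on the two lemmas of its Annex II, and on Neyman–Pearson theory. The later article [Mor.2] has a short proof (Proposition 3.1), but only for positive Lebesgue densities with strictly monotone ratios. It refers to the memoir for the general case, of which we know no other proof.

We prove the general statement from the definitions, using two remarks. First, the requirement on a pair of laws, with all its special clauses and exceptions, is one sign condition on $2\times2$ determinants (Lemma 1). Second, where a likelihood ratio increases, a sum of three such determinants is positive, even if the ratio reads $0/0$ (Lemma 2). Integrating this sum replaces the case analysis. We assume no common support, continuity or strict monotonicity, and the dominating measure need not be $\sigma$-finite.

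Several ingredients are borrowed. The determinant form of a monotone likelihood ratio is classical (cf. [KarR]), as is its link with conditioning (cf. [Sim.], [Whi.]). Theorem 1 and Lemma 5 of [DümM] give both for two arbitrary laws on the line. From Morel we keep the idea of testing a rule on the two events where it disagrees with a threshold rule, and the final construction of the two bounds. Our contribution is Lemma 2, the treatment of the exceptions in Lemma 1, and the reduction of the theorem to these two facts.

The proof is complete at the end of section 3. Section 4 is a complement: it shows that Lemma 2 also shortens the memoir's results on one-sided votes (Propositions 5.2.2 and 5.2.3, and Annex III).

## 2–CHOICE BETWEEN TWO PROBABILITIES.

### 2.1 DEFINITION OF THE EXPERTS.

The model is $(\Omega,\mathcal A,(P_\theta)_{\theta\in\Theta})$, where $P_\theta$ has a density $p_\theta:\Omega\to[0,\infty)$ with respect to a measure $\mu$. The set $\Theta$ is split into two nonempty parts. **The letters $a,a'$ always denote elements of $\Theta_0$, and $b,b'$ elements of $\Theta_1$.** We identify a decision rule $\phi:\Omega\to\{0,1\}$ with the event $R=\{\phi=1\}$ on which it chooses $\Theta_1$. The numbered definitions are those of [Mor.1], written for events.

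**Definition 2.1.1**

> $R$ is an expert for the pair $(a,b)$ if, for every event $C$:
>
> - $P_b(C\setminus R)=0$ when $P_a(C)=0$;
> - $P_a(C\cap R)=0$ when $P_b(C)=0$;
> - $P_b(R\mid C)\ge P_a(R\mid C)$ when $P_a(C)>0$ and $P_b(C)>0$.

### 2.2 A SINGLE INEQUALITY.

For points $x,y$ and events $A,B$, put
$$m_{ab}(x,y)=p_b(x)p_a(y)-p_a(x)p_b(y),\qquad M_{ab}(A,B)=P_b(A)P_a(B)-P_a(A)P_b(B).$$
By linearity of the integral,
$$M_{ab}(A,B)=\int_A\Big(\int_B m_{ab}(x,y)\,d\mu(y)\Big)d\mu(x).\tag{1}$$

**Lemma 1**

> The condition
> $$M_{ab}(A,B)\le0\quad\text{for all events }A\subseteq R^c,\ B\subseteq R\tag{2}$$
> holds if and only if $R$ is an expert for $(a,b)$, or $P_a(R)=0$, or $P_b(R)=1$.

**Proof**

After clearing denominators, the inequality in the third clause of Definition 2.1.1 reads $M_{ab}(C\setminus R,\,C\cap R)\le0$.

If (2) fails for some $A,B$, then $P_b(A)>0$ and $P_a(B)>0$. Hence $P_b(R)<1$, $P_a(R)>0$, and $C=A\cup B$ violates the third clause.

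Conversely, assume (2), $P_a(R)>0$ and $P_b(R^c)>0$. The third clause holds. The first two follow from
$$0\ge M_{ab}(C\setminus R,\,R)=P_b(C\setminus R)\,P_a(R)\quad\text{if }P_a(C)=0,$$
$$0\ge M_{ab}(R^c,\,C\cap R)=P_b(R^c)\,P_a(C\cap R)\quad\text{if }P_b(C)=0.\qquad\blacksquare$$

## 3–CHOICE BETWEEN TWO STABLE HYPOTHESES.

### 3.1 DEFINITIONS.

An event is *$\Theta_j$-negligible* if it is $P_\theta$-null for all $\theta\in\Theta_j$, and *negligible* if this holds for all $\theta\in\Theta$. We write $A\subseteq B$ a.s. when $A\setminus B$ is negligible.

**Definition 3.1.1**

> $R$ is an expert for the choice between $\Theta_0$ and $\Theta_1$ if:
>
> i) for each pair $(a,b)$, $R$ is an expert for $(a,b)$, or $P_a(R)=0$, or $P_b(R)=1$;
>
> ii) every $\Theta_0$-negligible event contained in $R^c$, and every $\Theta_1$-negligible event contained in $R$, is negligible.

By Lemma 1, property i) says exactly that (2) holds for all pairs.

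**Definition 3.1.2**

> The hypotheses are *stable* if there are a real statistic $T$ and nondecreasing functions $h_{ab}:\mathbb R\to[0,\infty]$ such that $K_{ab}=h_{ab}(T)$ equals $p_a/p_b$ wherever this ratio is defined, that is, outside $\{p_a=p_b=0\}$.

Half-lines may be open, closed, empty or equal to $\mathbb R$. Let $D_i$ be the largest lower half-line such that all the $p_a$ vanish on $T^{-1}(D_i)$. Let $D_s$ be the largest upper half-line such that all the $p_b$ vanish on $T^{-1}(D_s)$.

**Definition 3.1.3**

> The family $(h_{ab})$ is *normalized* if each $h_{ab}$ is $0$ on $D_i\setminus D_s$, is $\infty$ on $D_s$, and is constant on every interval $I\subseteq\mathbb R\setminus(D_i\cup D_s)$ such that $p_a=p_b=0$ on $T^{-1}(I)$.

This is a convention about $0/0$. As in Morel's statement, a normalized family is fixed from now on. The *simple regions* are the events
$$\{K_{ab}\le k\}\quad(0\le k<\infty),\qquad\{K_{ab}<k\}\quad(0<k\le\infty).$$
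They form a subset $\Delta_s$ of
$$F=\{T^{-1}(L):L\text{ a lower half-line}\}.$$
The set $F$ is totally ordered by inclusion, and $\overline{\Delta_s}$ denotes the closure of $\Delta_s$ in its order topology.

Suprema and infima in $F$ are unions and intersections. Thus $\overline{\Delta_s}$ contains the union and the intersection of each of its nonempty subfamilies. Moreover, *every union or intersection in $F$ is attained by a countable subfamily*. Indeed, a union of lower half-lines that has a greatest element is one of them. Otherwise it suffices to choose, for each rational in the union, one half-line containing it. Intersections are treated by taking complements.

### 3.2 THREE DETERMINANTS.

If $p_a/p_b$ is defined at both $x$ and $y$, then $m_{ab}(x,y)$ is positive, zero or negative according as $K_{ab}(x)$ is less than, equal to or greater than $K_{ab}(y)$. Otherwise $m_{ab}(x,y)=0$. In particular,
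$$T(x)\le T(y)\quad\Longrightarrow\quad p_a(x)p_b(y)\le p_b(x)p_a(y).\tag{3}$$

So $m_{ab}$ can miss an increase of $K_{ab}$, when the ratio is undefined at one of the two points. Two further determinants make up for this.

**Lemma 2**

> If $K_{ab}(x)<K_{ab}(y)$, $p_{a'}(x)>0$ and $p_{b'}(y)>0$, then
> $$m_{ab}(x,y)+m_{ab'}(x,y)+m_{a'b}(x,y)>0.$$

**Proof**

We have $T(x)<T(y)$. By (3), the three terms are nonnegative, and $p_{a'}$ and $p_{b'}$ are positive at both $x$ and $y$. Suppose that all three terms vanish.

Since $m_{ab'}(x,y)=0$, the density $p_a$ vanishes at both points or at neither. Since $m_{a'b}(x,y)=0$, the same is true of $p_b$. So $p_a/p_b$ is defined at both points or at neither. The first alternative would give $m_{ab}(x,y)>0$. Therefore $p_a$ and $p_b$ vanish at both points.

Let $I=[T(x),T(y)]$. For $z\in T^{-1}(I)$, (3) gives
$$p_a(z)p_{b'}(y)\le p_{b'}(z)p_a(y)=0,\qquad p_{a'}(x)p_b(z)\le p_b(x)p_{a'}(z)=0.$$
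Thus $p_a=p_b=0$ on $T^{-1}(I)$. The interval $I$ misses $D_i$ because $p_{a'}(x)>0$, and it misses $D_s$ because $p_{b'}(y)>0$. By normalization $h_{ab}$ is constant on $I$, which contradicts $K_{ab}(x)<K_{ab}(y)$. $\blacksquare$

### 3.3 THE SET OF EXPERTS.

We can now prove the main theorem, Proposition 4.2.2 of [Mor.1].

**Proposition 3.3.1**

> Let the hypotheses be stable and the family $(h_{ab})$ normalized. An event $R$ is an expert for the choice between $\Theta_0$ and $\Theta_1$ if and only if there are $U,V\in\overline{\Delta_s}$ such that
> $$U\subseteq R\subseteq V\quad\text{a.s.}$$
> and no $S\in\overline{\Delta_s}$ satisfies $U\subsetneq S\subsetneq V$.

**Proof**

**I — Sufficient condition.**

*a) Property i).* Let $x\notin U$ and $y\in V$. If we had $K_{ab}(x)<K_{ab}(y)$, the simple region $\{K_{ab}\le K_{ab}(x)\}$ would contain $x$ and omit $y$, so it would lie strictly between $U$ and $V$. Hence $m_{ab}\le0$ on $U^c\times V$. For $A\subseteq R^c$ and $B\subseteq R$, the events $A\cap U$ and $B\setminus V$ are negligible, and (1) gives
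$$M_{ab}(A,B)=M_{ab}(A\setminus U,\,B\cap V)\le0.$$
This is (2).

*b) Property ii).* By normalization, every simple region contains $T^{-1}(D_i\setminus D_s)$ and misses $T^{-1}(D_s)$. The same then holds for $U$ and $V$.

Let $A\subseteq R^c$ be $\Theta_0$-negligible, and fix $b$. The event $A\cap T^{-1}(D_i)$ lies in $(U\setminus R)\cup T^{-1}(D_s)$, so it is $P_b$-null. If $t\notin D_i$, the maximality of $D_i$ provides $a$ and $x$ with $T(x)\le t$ and $p_a(x)>0$. Integrating (3) in $y$ gives
$$p_a(x)\,P_b(A\cap\{T\ge t\})\le p_b(x)\,P_a(A)=0.$$
Countably many such half-lines $[t,\infty)$ cover $\mathbb R\setminus D_i$, so $P_b(A)=0$.

Likewise, let $B\subseteq R$ be $\Theta_1$-negligible, and fix $a$. The event $B\cap T^{-1}(D_s)\subseteq R\setminus V$ is negligible. If $t\notin D_s$, there are $b$ and $y$ with $T(y)\ge t$ and $p_b(y)>0$. Integrating (3) in $x$ gives $P_a(B\cap\{T\le t\})=0$. Hence $P_a(B)=0$.

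**II — Necessary condition.**

Let $R$ be an expert.

*a) Every simple region $S$ satisfies $S\subseteq R$ a.s. or $R\subseteq S$ a.s.* Let $S$ be defined by $K_{ab}$, and suppose that neither $A=S\setminus R$ nor $B=R\setminus S$ is negligible. By ii), there are $a'$ and $b'$ with $P_{a'}(A)>0$ and $P_{b'}(B)>0$.

For $(x,y)\in A\times B$ we have $K_{ab}(x)<K_{ab}(y)$. The function $m_{ab}+m_{ab'}+m_{a'b}$ is therefore nonnegative on $A\times B$, by (3). By Lemma 2 it is positive on the product of $A\cap\{p_{a'}>0\}$ and $B\cap\{p_{b'}>0\}$, two sets of positive $\mu$-measure. So (1) gives
$$M_{ab}(A,B)+M_{ab'}(A,B)+M_{a'b}(A,B)>0.$$
But each term is at most $0$ by (2), a contradiction.

*b) Construction of $U$ and $V$.* The event $\bigcap\Delta_s$ is $\Theta_0$-negligible, since it lies in every $\{K_{ab}=0\}\subseteq\{p_a=0\}$. The complement of $\bigcup\Delta_s$ is $\Theta_1$-negligible, since it lies in every $\{K_{ab}=\infty\}\subseteq\{p_b=0\}$. By ii), $\bigcap\Delta_s\subseteq R\subseteq\bigcup\Delta_s$ a.s. The two families below are thus nonempty, and they define elements of $\overline{\Delta_s}$:
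$$U=\bigcup\{S\in\overline{\Delta_s}:S\subseteq R\text{ a.s.}\},\qquad V=\bigcap\{S\in\overline{\Delta_s}:R\subseteq S\text{ a.s.}\}.$$
Countable subfamilies suffice, so $U\subseteq R\subseteq V$ a.s. By a), every simple region is contained in $U$ or contains $V$. The open interval $\{S\in F:U\subsetneq S\subsetneq V\}$ therefore misses $\Delta_s$, and so it misses $\overline{\Delta_s}$. $\blacksquare$

## 4–MODELS WITH MONOTONE LIKELIHOOD RATIO.

### 4.1 VOTES OF THE EXPERTS.

Now let $\Theta$ be totally ordered. Assume that for $\theta'<\theta''$ the ratio $p_{\theta''}/p_{\theta'}$ is, where defined, a nondecreasing function of $T$. All *one-sided* hypotheses $\Theta_1<\Theta_0$ are then stable.

Morel gives $\overline{\Delta_s}$ the weight $(\nu_\theta+\nu'_\theta)/2$, where the two probabilities are defined by
$$\nu_\theta\{S:S\subsetneq W\}=P_\theta(W)\quad(W\ne\min\overline{\Delta_s}),\qquad\nu'_\theta\{S:S\subseteq W\}=P_\theta(W)\quad(W\ne\max\overline{\Delta_s}).$$
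The *vote* $Q_\theta^x$ for $\Theta_1$ is the weight of the regions that contain the observation $x$. We shall express it through a quantity that depends neither on the hypotheses nor on the normalized family.

Call $x$ *possible* if some $p_\theta(x)$ is positive. An event with no possible point is negligible. For possible points, write $x\sim y$ if the functions $\theta\mapsto p_\theta(x)$ and $\theta\mapsto p_\theta(y)$ are proportional. This is the relation behind minimal sufficiency (cf. [LehS]). Let $I_x$ be the smallest interval containing $\{T(y):y\sim x\}$.

The possible points of $T^{-1}(I_x)$ form exactly the class of $x$. To see this, let $y\sim y'$ and $T(y)\le T(z)\le T(y')$, and fix $\theta$ with $p_\theta(y)>0$. Each ratio $p_{\theta'}/p_\theta$ takes the same finite value $c_{\theta'}$ at $y$ and $y'$. By monotonicity $p_{\theta'}(z)=c_{\theta'}p_\theta(z)$, so $z\sim y$ if $z$ is possible.

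Distinct classes therefore have disjoint intervals. Collapsing each interval to one of its points, and fixing the other reals, defines a nondecreasing function $\kappa$. The upper mid-p-value of $\kappa(T)$ at $x$ is
$$H_x(\theta)=P_\theta(T>I_x)+\tfrac12P_\theta(T\in I_x).$$

**Proposition 4.1.1**

> Consider one-sided hypotheses, any normalized family, and a possible point $x$.
>
> 1) All the $p_a(x)$ vanish if and only if $T(x)\in D_i$. In that case $Q^x_\theta=1$ for all $\theta$, and $H_x=1$ on $\Theta_0$.
>
> 2) All the $p_b(x)$ vanish if and only if $T(x)\in D_s$. In that case $Q^x_\theta=0$ for all $\theta$, and $H_x=0$ on $\Theta_1$.
>
> 3) In the remaining case, $Q_\theta^x=H_x(\theta)$ for all $\theta$.

In Morel's terms, $\kappa(T)$ is a global essential statistic (his Proposition 5.2.2), and the votes do not depend on the normalization (his Annex III).

**Proof**

*Cases 1) and 2).* If all the $p_a(x)$ vanish, some $p_b(x)$ is positive, and (3) shows that all the $p_a$ vanish on $\{T\le T(x)\}$. So $T(x)\in D_i\setminus D_s$. The converse is immediate. The point $x$ then belongs to every region of $\overline{\Delta_s}$, whence $Q_\theta^x=1$. Each $p_a$ also vanishes on $T^{-1}(I_x)$, whence $H_x(a)=1$. Case 2) is symmetric.

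*Case 3).* Some $K_{ab}(x)$ lies in $(0,\infty)$, so some simple regions omit $x$ and some contain it. Let $U$ be the union of the former and $V$ the intersection of the latter. These are consecutive in $\overline{\Delta_s}$, so
$$Q_\theta^x=1-\tfrac12\big(P_\theta(U)+P_\theta(V)\big)=P_\theta(V^c)+\tfrac12P_\theta(V\setminus U).$$
The set $V\setminus U$ consists of the $y$ with $K_{ab}(y)=K_{ab}(x)$ for all pairs. Since $U,V\in F$, it suffices to show that a possible $y$ has this property if and only if $y\sim x$.

If $y\sim x$, every determinant vanishes at $(x,y)$ and $(y,x)$, while some $p_{a'}$ and some $p_{b'}$ are positive at both points. Lemma 2 then rules out $K_{ab}(x)\ne K_{ab}(y)$.

Conversely, suppose that all the $K_{ab}$ agree at $x$ and $y$. By normalization $y$ is also in case 3), and by symmetry we may assume $T(x)\le T(y)$. Choose $a',b'$ with $p_{a'}(x)p_{b'}(y)>0$. By (3), both densities are positive at both points. The identities $p_a=K_{ab'}\,p_{b'}$ and $p_b=p_{a'}/K_{a'b}$ hold at $x$ and at $y$, and they give $x\sim y$. $\blacksquare$

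### 4.2 COMPATIBLE VOTES.

Let $\Theta$ be a real interval. Fix a possible point $x$ and write $H=H_x$. As the one-sided hypotheses vary, Morel's most favourable votes are
$$q_1(\Theta_1)=\sup_bQ_b^x,\qquad q_0(\Theta_1)=\inf_aQ_a^x.$$

**Definition 4.2.1**

> A function $q$ of $\Theta_1$ is *compatible* if:
>
> a) it is nondecreasing;
>
> b) it tends to $0$ along sequences decreasing to $\emptyset$, and to $1$ along sequences increasing to $\Theta$;
>
> c) it has equal limits along an increasing and a decreasing sequence that have the same limit.

The next statement is Proposition 5.2.3 of [Mor.1], taken one observation at a time.

**Proposition 4.2.1**

> The functions $q_0$ and $q_1$ are both compatible if and only if:
>
> 1) $H$ is right-continuous at each $\theta$ such that $p_{\theta'}(x)>0$ for some $\theta'>\theta$;
>
> 2) $H$ is left-continuous at each $\theta$ such that $p_{\theta'}(x)>0$ for some $\theta'<\theta$;
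>
> 3) $H$ tends to $0$ at $\inf\Theta$ if $\inf\Theta\notin\Theta$, and to $1$ at $\sup\Theta$ if $\sup\Theta\notin\Theta$.
>
> They then extend to one and the same Borel probability on $\Theta$.

**Proof**

For $b<a$ and $S\in F$, (1) and (3) give $P_b(S)-P_a(S)=M_{ab}(S,S^c)\ge0$. Hence $H$ is nondecreasing. In each case of Proposition 4.1.1,
$$\sup_{\Theta_1}H\le q_1(\Theta_1)\le q_0(\Theta_1)\le\inf_{\Theta_0}H.\tag{4}$$
So $q_j(\Theta_1)\le H(\theta)\le q_j(\Theta_1')$ whenever $\theta\in\Theta_1'\setminus\Theta_1$. This proves a). It also shows that, along a strictly monotone sequence, $q_j$ tends to the corresponding one-sided limit of $H$. Thus b) is equivalent to 3), and c) for both functions amounts to
$$q_1=q_0=H(\theta+)\ \text{ at }\Theta\cap(-\infty,\theta],\qquad q_1=q_0=H(\theta-)\ \text{ at }\Theta\cap(-\infty,\theta),$$
whenever the set in question is neither $\emptyset$ nor $\Theta$.

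At $\Theta\cap(-\infty,\theta]$, (4) reads $H(\theta)\le q_1\le q_0\le H(\theta+)$. In case 1) of Proposition 4.1.1, the last three terms equal $1$ and nothing is required. In the other cases $q_1=H(\theta)$, and the requirement is $H(\theta)=H(\theta+)$. This is condition 1). The symmetric argument at $\Theta\cap(-\infty,\theta)$ gives condition 2).

Under these conditions $q_0=q_1$. Give this function the values $0$ at $\emptyset$ and $1$ at $\Theta$. By a), b) and c) it is nondecreasing and continuous along monotone sequences. It is therefore given by the distribution function of a unique Borel probability on $\Theta$. $\blacksquare$

## BIBLIOGRAPHY

[DümM] L. DÜMBGEN, A. MÖSCHING. On stochastic orders and total positivity. arXiv:2209.07868, 2022.

[KarR] S. KARLIN, H. RUBIN. The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.*, 27, p. 272–299, 1956.

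[LehS] E.L. LEHMANN, H. SCHEFFÉ. Completeness, similar regions, and unbiased estimation, Part I. *Sankhyā*, 10, p. 305–340, 1950.

[Mor.1] G. MOREL. *Expertises : procédures statistiques d'aide à la décision.* Université de Tours, 1997; arXiv:math/0602611.

[Mor.2] G. MOREL. Les p-values comme votes d'experts. *ESAIM Probab. Statist.*, 4, p. 191–204, 2000; arXiv:math/0602121.

[Sim.] G. SIMONS. Extensions of the stochastic ordering property of likelihood ratios. *Ann. Statist.*, 8, p. 833–839, 1980.

[Whi.] W. WHITT. Uniform conditional stochastic order. *J. Appl. Probab.*, 17, p. 112–123, 1980.
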